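# Datapoints Do Not Interact: A Short Characterization of Monotone Influence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which ways of scoring the features of a datapoint, using only a labeled dataset, are symmetric, continuous, monotone and unbiased? Sliwinski, Strobel and Zick showed that the answer is their family of *monotone influence measures (MIM)*. We give a shorter proof of their theorem. Inserting two datapoints in both possible orders shows that the contribution of a point does not depend on the rest of the dataset, and the MIM formula can then be read off from datasets of size two. This replaces the original induction, together with its base cases and case distinctions. We also state two provisos that the theorem needs, and show that neither can be removed.

## 1. Introduction

A person affected by an automated decision may ask which of their features led to it. Often the classifier cannot be inspected, and the only evidence is a record of its past decisions. An *influence measure* turns this record into one score per feature. Sliwinski, Strobel and Zick (2019), henceforth SSZ, proposed six axioms for such measures. They proved that the axioms force the influence vector to be a signed, distance-weighted sum of the displacements from the point of interest to the other points.

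The surprising part of this result is that a *sum* appears at all, since none of the axioms mentions additivity. We prove additivity first, before any formula is available. The reason it holds fits in one sentence:

> *The interaction between two datapoints is parallel to both of them, so it is zero.*

### 1.1 Our Contribution

After recalling the model (Section 2) and the axioms (Section 3), we prove both directions of the SSZ characterization (Section 4). The proof uses only elementary linear algebra and continuity, and needs no separate treatment of small, collinear or repeated data.

The theorem requires at least two features and a continuous two-point term. Neither condition is printed in the original statement, and we show that it is false without them (Section 5). Section 6 compares the two proofs.

### 1.2 Related Work

The closest work is that of SSZ, whose Theorem 4.2 is the result proved here. We know of no proof of it other than theirs. Hamer, Perello, Valladares, Viswanathan and Zick (2023) characterize a related family of recourse directions by the same inductive method.

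We owe two ideas to SSZ. The first is that a new point moves the influence vector along its own displacement. This is their Lemma 4.1, and we prove the part that we need afresh. The second is to exploit two linearly independent displacements and to reach dependent ones by continuity.

Our other ingredient comes from cooperative game theory. There, the second difference of a set function measures the interaction between two players (Owen, 1972; Grabisch & Roubens, 1999), and it is standard that a game with no such interactions is additive. We take the players to be the datapoints rather than the features. That a monotonicity axiom can do the work of additivity is familiar from Young's (1985) characterization of the Shapley value. No result from these works is used below.

## 2. The Model

A *dataset* $\mathcal X$ is a finite, unordered collection of points in $\mathbb R^n$, where each entry $\vec y$ carries a label $c(\vec y)\in\{-1,1\}$. The coordinates are called *features*. As in the proof of SSZ, different entries may occupy the same position; Section 5.1 covers the convention that forbids this. We write $\mathcal X\cup\{\vec y\}$ and $\mathcal X\setminus\vec y$ for the result of adding or removing one entry.

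An *influence measure* assigns a vector $\phi(\vec x,\mathcal X,c)\in\mathbb R^n$ to each dataset and each *point of interest* $\vec x\in\mathcal X$. Points keep their labels when they are moved, and we usually suppress $c$. Following SSZ, $\mathbb 1(p)$ is $1$ when $p$ holds and $-1$ when it does not. The norm is Euclidean, and $\vec e_1$ is the first standard basis vector.

## 3. Axioms for Influence Measures

The axioms of SSZ are as follows.

1. **Shift Invariance:** $\phi(\vec x+\vec b,\mathcal X+\vec b)=\phi(\vec x,\mathcal X)$ for every $\vec b\in\mathbb R^n$.
2. **Rotation and Reflection Faithfulness:** $\phi(A\vec x,A\mathcal X)=A\phi(\vec x,\mathcal X)$ for every orthogonal matrix $A$.
3. **Continuity:** with the number of entries and their labels fixed, $\phi$ depends continuously on the positions of the entries.
4. **Flip Invariance:** $\phi(\vec x,\mathcal X,-c)=\phi(\vec x,\mathcal X,c)$.
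5. **Monotonicity:** if $y_i>x_i$, then
$$\mathbb 1(c(\vec x)=c(\vec y))\,\big[\phi_i(\vec x,\mathcal X\cup\{\vec y\})-\phi_i(\vec x,\mathcal X)\big]\ge 0 .$$
6. **Non-Bias:** if $c(\vec x)$ is fixed and the other labels are independent and uniform on $\{-1,1\}$, then $\phi(\vec x,\mathcal X,c)$ has mean $\vec 0$.

SSZ describe the rotations and reflections of Axiom 2 by the condition $\det A=\pm1$. We take them to be orthogonal, as the name of the axiom indicates and their formula requires.

## 4. Characterizing Monotone Influence Measures

Axioms 1 and 4 let us place the point of interest at the origin and give it the label $1$. For a finite collection $S$ of further labeled points, let $F(S)$ be the resulting influence vector, and let $\Delta_{\vec y}(S)$ be the *marginal contribution* of one more labeled point $\vec y$:
$$F(S)=\phi(\vec 0,\{\vec 0\}\cup S),\qquad \Delta_{\vec y}(S)=F(S\cup\{\vec y\})-F(S).$$

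**Lemma 4.1.** *Let $n\ge2$, and let $\phi$ satisfy Axioms 2, 3 and 5. Then $\Delta_{\vec y}(S)$ is a scalar multiple of $\vec y$, and it does not depend on $S$.*

*Proof.* Any unit vector $\vec u$ is the first row of an orthogonal matrix $A$, and $\Delta_{A\vec y}(AS)=A\Delta_{\vec y}(S)$ by Axiom 2. Monotonicity for the first feature of the transformed dataset therefore says that
$$c(\vec y)\;\vec u\cdot\Delta_{\vec y}(S)\ge0\qquad\text{whenever }\vec u\cdot\vec y>0 .$$
By continuity, the inequality also holds when $\vec u\cdot\vec y=0$: apply it to $\vec y+\varepsilon\vec u$ and let $\varepsilon\downarrow0$. It then holds for $-\vec u$ as well, so it is an equality. Thus $\Delta_{\vec y}(S)$ is orthogonal to every vector orthogonal to $\vec y$, which makes it a multiple of $\vec y$.

Adding $\vec z$ and then $\vec y$ to $S$ gives the same dataset as adding $\vec y$ and then $\vec z$. Hence
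$$\Delta_{\vec y}(S\cup\{\vec z\})-\Delta_{\vec y}(S)\;=\;\Delta_{\vec z}(S\cup\{\vec y\})-\Delta_{\vec z}(S).\tag{1}$$
The left side is a multiple of $\vec y$ and the right side is a multiple of $\vec z$, so both vanish when $\vec y$ and $\vec z$ are linearly independent. Such pairs are dense because $n\ge2$, so by continuity both sides always vanish. Deleting an entry of $S$ therefore never changes $\Delta_{\vec y}(S)$, and $\Delta_{\vec y}(S)=\Delta_{\vec y}(\emptyset)$. ∎

It remains to evaluate $F$ on a single point.

**Theorem 4.2** (Sliwinski, Strobel and Zick). *Let $n\ge2$. Axioms 1 to 6 hold for $\phi$ if and only if*
$$\phi(\vec x,\mathcal X,c)=\sum_{\vec y\in\mathcal X\setminus\vec x}(\vec y-\vec x)\,\alpha(\lVert\vec y-\vec x\rVert)\,\mathbb 1(c(\vec x)=c(\vec y))\tag{2}$$
*for some non-negative function $\alpha$ such that $\vec v\mapsto\alpha(\lVert\vec v\rVert)\vec v$ is continuous. For an arbitrary non-negative $\alpha$, formula (2) satisfies every axiom except possibly Axiom 3.*

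*Proof.* Assume the axioms, and let $g(\vec v)$ be the value of $F$ on a single point at $\vec v$ with label $1$. Non-bias, for datasets with one and two entries, gives $F(\emptyset)=\vec 0$ and $F(\{\vec y\})=c(\vec y)g(\vec y)$. By Lemma 4.1, the point $\vec y$ contributes this same vector whenever it is added, so
$$F(S)=\sum_{\vec y\in S}c(\vec y)\,g(\vec y).$$
The lemma also gives $g(r\vec e_1)=\alpha(r)\,r\vec e_1$ for each $r\ge0$ and some scalar $\alpha(r)$, where we take $\alpha(0)=0$. Monotonicity gives $\alpha(r)\ge0$. Every $\vec v$ is the image of $\lVert\vec v\rVert\vec e_1$ under an orthogonal matrix, so $g(\vec v)=\alpha(\lVert\vec v\rVert)\vec v$ by Axiom 2. This map is continuous by Axiom 3. We have proved (2) for $\vec x=\vec 0$ and $c(\vec x)=1$. Both sides of (2) are unchanged by shifts and flips, so it holds in general.

Conversely, let $\alpha\ge0$ and consider one summand of (2). It is unchanged by shifts and flips, and it commutes with orthogonal maps (Axioms 1, 4 and 2). It has mean $\vec 0$ when $c(\vec y)$ is uniform (Axiom 6). Adding a point $\vec y$ adds one summand, whose $i$-th coordinate times $\mathbb 1(c(\vec x)=c(\vec y))$ is non-negative when $y_i>x_i$ (Axiom 5). Finally, every summand is continuous if $\vec v\mapsto\alpha(\lVert\vec v\rVert)\vec v$ is (Axiom 3). ∎

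## 5. The Case for the Two Provisos

SSZ state the theorem for any non-negative $\alpha$ and do not restrict $n$. Have we lost anything by adding conditions? We have not: the statement is false in the cases that they exclude. Nothing in this section is needed for the proof above.

### 5.1 Continuous Weights

On a dataset with two entries, (2) equals $\pm\alpha(\lVert\vec v\rVert)\vec v$ with $\vec v=\vec y-\vec x$. So Axiom 3 fails for every $\alpha$ that Theorem 4.2 excludes. Explicitly, $\alpha$ must be continuous on $(0,\infty)$, with $r\alpha(r)\to0$ as $r\downarrow0$.

One may prefer to define $\phi$ only on datasets of distinct points. The same proof applies, because its two limiting steps move points only slightly, which keeps them distinct. The map $g$ is then defined only away from the origin, and the condition becomes continuity of $\alpha$ on $(0,\infty)$. This convention admits the weight $\alpha(r)=1/r^2$ that SSZ use in their experiments.

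### 5.2 At Least Two Features

For each line $L$ through the origin, let $\vec w_L$ be the sum of $(\vec y-\vec x)\mathbb 1(c(\vec x)=c(\vec y))$ over the entries with $\vec y-\vec x\in L$. Only finitely many of these vectors are nonzero, so we may define
$$\psi(\vec x,\mathcal X,c)=\sum_L\lVert\vec w_L\rVert^2\,\vec w_L .$$

**Proposition 5.1.** *For every $n\ge1$, the measure $\psi$ satisfies Axioms 1, 2, 4, 5 and 6, and is not of the form (2). For $n=1$ it also satisfies Axiom 3.*

*Proof.* Shifts and flips preserve each $\vec w_L$. After an orthogonal map $A$, the vector attached to the line $AL$ is $A\vec w_L$. This gives Axioms 1, 4 and 2. Negating all labels other than $c(\vec x)$ negates $\psi$, which gives Axiom 6.

For Axiom 5, add a point $\vec y$ with $y_i>x_i$. Let $\vec u$ be the unit vector in the direction of $\vec y-\vec x$, so that $u_i>0$. Only the term of $L=\mathbb R\vec u$ changes. Writing $\vec w_L=t\vec u$, this term is $t^3\vec u$. The number $t$ increases if $c(\vec y)=c(\vec x)$ and decreases otherwise, as required.

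Now take $\vec x=\vec 0$ and all labels equal. The points $\vec e_1$ and $2\vec e_1$ give influence $\vec e_1$ and $8\vec e_1$ separately, but $27\vec e_1$ together. Hence $\psi$ is not of the form (2). For $n=1$ there is only one line, so $\psi$ is a polynomial in the positions and is continuous. ∎

So the characterization fails for a single feature. For $n\ge2$, the example shows that no proof can avoid an appeal to continuity.

## 6. Comparison to the Existing Proof

SSZ first prove their lemma on marginal contributions by contradiction, using a rotation that separates two vectors. They then prove (2) by induction on the size of the dataset. There are two base cases, the second with a subcase for coincident points. The inductive step distinguishes datasets with fewer than three distinct points, linearly dependent displacements, and linearly independent displacements. In the last case, the inductive formula is substituted into two affine lines and their intersection is computed. The other two cases are only indicated.

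Identity (1) compares two marginal contributions *without knowing either of them*. There is thus no formula to carry through an induction, and no base case to prepare. The identity has the same form for every $S$, $\vec y$ and $\vec z$, so one density argument covers all degenerate datasets. The first half of Lemma 4.1 is also direct and free of cases, and it includes $\vec y=\vec 0$.

The proof also separates the roles of the axioms. Once the point of interest is normalized, additivity comes from Axioms 2, 3 and 5 alone. Non-bias enters only afterwards, to fix the constant term and to balance the two labels.

## 7. Conclusions and Future Work

Monotone influence measures are sums because rotation faithfulness and monotonicity confine the effect of each datapoint to its own line, and two such lines leave no room for an interaction. Lemma 4.1 therefore also limits the design of richer explanations. A shift and flip invariant measure that discounts redundant datapoints, for instance, must give up one of Axioms 2, 3 and 5. It would be useful to know which weakenings of these axioms allow datapoints to interact while still determining a tractable family of measures.
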